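# Minimal-Rank Kernel Sums-of-Squares for Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel sum-of-squares method replaces an optimal control problem by a regularized semi-definite program, whose solution writes the sampled Hamiltonian as a sum of squares. We ask how many squares this solution uses. For smooth control-affine problems with $p$ controls, a quadratic control cost and a kernel that is linear in the control, the answer is governed by a sharp threshold on the regularization. Below the threshold, fine enough sampling gives exactly $p$ squares. The program then solves a non-convex collocation of the Hamilton-Jacobi-Bellman equation to global optimality, and converges to the true value function *with the regularization held fixed*. Above the threshold, it uses more than $p$ squares and stays biased. We compute the threshold on an example where pointwise inequality constraints are biased at every positive level of regularization.

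## 1. Introduction

The value function of an optimal control problem (OCP) is the largest subsolution of the Hamilton-Jacobi-Bellman (HJB) equation. This turns a nonlinear equation into a convex problem [1], which can be approximated with sums-of-squares (SoS) of polynomials [2]. Berthier, Carpentier, Rudi and Bach [3] take the squares in a reproducing kernel Hilbert space (RKHS), following [4, 5]. They sample the constraints and penalize the trace of the SoS operator, which gives a semi-definite program (SDP).

Their Theorem 1 shows that the optimal Hamiltonian of a smooth problem with $p$ controls is a sum of $p$ squares. Their SDP, however, ranges over sums of many squares, and the general rank bound for SDPs grows like the square root of the number of constraints [6]. *Does the SDP find a decomposition with $p$ squares?* The analysis of global optimization in [5] does not address the rank. Its error bound is proportional to the trace parameter, which must therefore vanish as the sample grows. In the control setting, the effect of sampling is left open in [3].

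We answer this question for quadratic control costs and for the type of kernel used in the experiment of [3]. Section 2 shows that rank $p$ means that the HJB *equation* holds at every sample. Section 3 contains the main result: the sign of one quadratic form decides both the rank and whether the regularization creates a bias. Section 4 applies it to the linear quadratic regulator (LQR) and to nonlinear problems with and without noise. Section 5 gives two explicit examples.

## 2. Background

### 2.1. Control-Affine Problems with a Quadratic Control Cost

Let $Z=[0,T]\times\mathcal X$, where $\mathcal X$ is $\mathbb R^d$ or the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and write $z=(t,x)$. For $u\in\mathbb R^p$, the dynamics and the running cost are
$$f(z,u)=g(z)+B(z)u,\qquad L(z,u)=\ell(z)+|u|^2 .$$
Any positive definite quadratic cost in $u$ takes this form after an affine change of the control. The terminal cost is $M$, and the initial state has law $\mu_0$. As in [3], we allow a Brownian perturbation with generator $\eta\Delta$, where $\eta\ge0$. The functions $g,B,\ell,M$ are $C^\infty$.

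Candidate value functions are written $V=M+v$, with $v(T,\cdot)=0$. Completing the square in their Hamiltonian gives
$$H_v(z,u):=\partial_tV+\eta\Delta V+L+\nabla V^\top f=|u-\pi_v(z)|^2+r_v(z),$$
where the greedy controller and the HJB residual are
$$\pi_v:=-\tfrac12B^\top\nabla V,\qquad r_v:=\partial_tV+\eta\Delta V+\ell+g^\top\nabla V-|\pi_v|^2 .$$
We assume that $r_v=0$ has a $C^\infty$ solution $v^*$, and set $V^*=M+v^*$ and $\pi^*=\pi_{v^*}$. With the closed-loop drift $b:=g+B\pi^*$, define
$$\mathcal L\varphi:=\partial_t\varphi+\eta\Delta\varphi+b^\top\nabla\varphi,\qquad D\varphi:=-\tfrac12B^\top\nabla\varphi .$$
Then
$$\pi_{v^*+\varphi}=\pi^*+D\varphi,\qquad r_{v^*+\varphi}=\mathcal L\varphi-|D\varphi|^2. \tag{1}$$

### 2.2. The Subsampled SDP

We use three RKHSs on $Z$. The space $\mathcal V$ contains the unknown $v$, and its elements vanish at $t=T$. The space $\mathcal G$, with kernel $k_0$, contains the functions to be squared. The space $\mathcal R$ contains the residuals and only appears in the analysis.

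**(A1)** We have $v^*\in\mathcal V$ and $\pi^*\in\mathcal G^p$. The maps $D:\mathcal V\to\mathcal G^p$ and $\mathcal L:\mathcal V\to\mathcal R$, the product $\mathcal G\times\mathcal G\to\mathcal R$, and the functional $c(v):=\int v(0,\cdot)\,\mathrm d\mu_0$ on $\mathcal V$ are bounded.

Unless indicated, each function is measured in the norm of its own space. The Hamiltonian is represented with the kernel
$$k\big((z,u),(z',u')\big)=\sigma\,u^\top u'+k_0(z,z'),\qquad\sigma>0,$$
whose RKHS is $\mathcal H=\mathbb R^p\oplus\mathcal G$, with feature map $\Phi$. The samples form a product $Z_n\times U_0$. Here $Z_n\subset Z$ has $n\ge1$ points, and $U_0\subset\mathbb R^p$ is a finite set on which no non-zero polynomial of degree at most two vanishes. For $\lambda_\theta>0$ and $\lambda\ge0$, the program is
$$\begin{aligned}&\sup_{v\in\mathcal V,\ \mathcal A\succeq0}\ c(v)-\lambda_\theta\|v\|^2-\lambda\operatorname{Tr}\mathcal A\\ &\text{such that}\quad H_v=\langle\Phi,\mathcal A\Phi\rangle\ \text{ on }Z_n\times U_0,\end{aligned}\tag{SDP}$$
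where $\mathcal A$ is a finite-rank operator on $\mathcal H$.

This is the finite-dimensional SDP of [3]. Indeed, apart from its norm, $v$ only enters through $(p+1)n+1$ bounded linear functionals. We may take $v=\theta^\top\psi$, where $\psi$ is an orthonormal basis of the span of their representers. Likewise, compressing $\mathcal A$ to the span of the sampled features preserves the constraints and does not increase the trace [4].

After these reductions, the objective is coercive in $v$ and the constraints bound $\mathcal A$. Since $v^*$ is feasible, a solution exists. Its component $v$ is unique by strict concavity.

### 2.3. Rank and Collocation

For a finite-rank operator $E=\sum_kw_k\otimes w_k$ on $\mathcal G$, let $e_E:=\sum_kw_k^2$. By (A1), $\|e_E\|_{\mathcal R}\le C\operatorname{Tr}E$.

**Lemma 1.** *A pair $(v,\mathcal A)$ is feasible if and only if*
$$\mathcal A=\sum_{j=1}^p(u_j-w_j)\otimes(u_j-w_j)+E,$$
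*for some $w\in\mathcal G^p$ and some finite-rank $E\succeq0$ on $\mathcal G$ such that $w=\pi_v$ and $e_E=r_v$ on $Z_n$. In this case,*
$$\operatorname{rank}\mathcal A=p+\operatorname{rank}E,\qquad \operatorname{Tr}\mathcal A=p/\sigma+\|w\|^2+\operatorname{Tr}E .$$

All proofs are given in the appendix. Let $P_n$ be the orthogonal projection of $\mathcal G$ onto $\operatorname{span}\{k_0(z,\cdot):z\in Z_n\}$. The interpolant of $\pi_v$ with least norm is $P_n\pi_v$. Up to a constant, (SDP) therefore becomes
$$\sup_{v,\ E\succeq0}\ J_n(v)-\lambda\operatorname{Tr}E\quad\text{such that}\quad r_v=e_E\ \text{ on }Z_n, \tag{2}$$
where $J_n(v):=c(v)-\lambda_\theta\|v\|^2-\lambda\|P_n\pi_v\|^2$.

The rank is always at least $p$. Requiring it to equal $p$ gives
$$\sup_v\ J_n(v)\quad\text{such that}\quad r_v=0\ \text{ on }Z_n. \tag{COL}$$
This is a kernel collocation of the HJB equation, of the kind introduced for nonlinear PDEs in [7] and solved there by Gauss-Newton iterations (see also [8] for HJB equations). It has $n$ quadratic equality constraints and is non-convex in general.

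At the other extreme, $\lambda=0$ only imposes $r_v\ge0$ on $Z_n$. This is the linear programming (LP) method of [3] with every control value included. Written as Schur complements, such pointwise constraints are also used in [9].

## 3. A Sharp Criterion for Minimal Rank

### 3.1. A Signed Occupation Measure

We need two more assumptions. Like (A1), they are verified in Section 4.

**(A2)** There are $\mu,\beta_1,\beta_2\in\mathcal R^*$ such that, for all $\varphi\in\mathcal V$,
$$c(\varphi)=-\mu(\mathcal L\varphi),\qquad2\langle v^*,\varphi\rangle=-\beta_1(\mathcal L\varphi),\qquad2\langle\pi^*,D\varphi\rangle=-\beta_2(\mathcal L\varphi).$$

**(A3)** The following hold:

- The set of $w\in\mathcal G$ with $w^2\in\mathcal L\mathcal V$ is dense in $\mathcal G$.
- There is $\varphi_0\in\mathcal V$ such that, for each $w\in\mathcal G$, the function $K\mathcal L\varphi_0-w^2$ is a finite sum of squares of elements of $\mathcal G$ for some $K>0$.
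- The only solution of $r_v=0$ in $\mathcal V$ is $v^*$.

By Dynkin's formula, $\mu$ is the occupation measure of the optimally controlled state. The two penalties deform it into
$$\alpha:=\mu-\lambda_\theta\beta_1-\lambda\beta_2 .$$
Like the dual variable in [3], $\alpha$ need not be non-negative. The relevant object is the quadratic form
$$Q(w):=\lambda\|w\|^2+\alpha(w^2),\qquad w\in\mathcal G .$$
To first order in $\tau$, leaving a slack $r_v=\tau w^2$ in the HJB inequality changes the unsampled objective by $-\tau Q(w)$. The trace contributes at the same order as $\alpha$, so it can compensate for the negative part of $\alpha$.

The quality of the samples is measured by two numbers. The first one is the approximation error
$$\varepsilon_n:=\sup\big\{|\alpha(\rho)|:\|\rho\|_{\mathcal R}\le1,\ \rho=0\text{ on }Z_n\big\}+\|(I-P_n)\pi^*\| .$$
The second one is a stability constant. We let $\gamma_n\in[1,\infty]$ be the smallest number such that, for every $\rho\in\mathcal R$, some $\delta\in\mathcal V$ satisfies
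$$\mathcal L\delta=\rho\ \text{ on }Z_n,\qquad\|\delta\|\le\gamma_n\|\rho\| .$$

A sequence of sample sets is *exhaustive* if every bounded sequence $(\rho_n)$ in $\mathcal G$ or $\mathcal R$, with $\rho_n=0$ on $Z_n$, tends to zero pointwise. A bounded sequence in an RKHS converges weakly if and only if it converges pointwise, so this implies $\varepsilon_n\to0$.

### 3.2. Main Result

Throughout, constants may depend on the OCP, the spaces, $\lambda$ and $\lambda_\theta$, but not on the samples.

**Theorem 1.** *Assume (A1)–(A3).*

*(i) Suppose that $\lambda>0$ and $Q(w)>0$ for all $w\ne0$. There are $c_1,C>0$ such that, if $\gamma_n<\infty$ and $\gamma_n\varepsilon_n\le c_1$, then (SDP) has a unique solution $(v_n,\mathcal A_n)$, and*
$$\operatorname{rank}\mathcal A_n=p,\qquad r_{v_n}=0\ \text{ on }Z_n,\qquad\|v_n-v^*\|\le C\varepsilon_n .$$
*Moreover, $v_n$ is the unique global maximizer of (COL).*

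*(ii) Suppose that $\lambda\ge0$ and $Q(w)<0$ for some $w$. Along any exhaustive sequence, every solution has $\operatorname{rank}\mathcal A_n>p$ for $n$ large, and no subsequence of $(v_n)$ converges pointwise to $v^*$.*

The first case always occurs for small regularization, provided that the optimal process explores the domain.

**Theorem 2.** *Assume (A1)–(A3), and that $\mu(w^2)>0$ for all non-zero $w\in\mathcal G$. Fix $\kappa>0$ and let $\lambda_\theta=\kappa\lambda$. Then*
$$\frac1{\lambda_c}:=\sup_{w\ne0}\frac{\big[(\kappa\beta_1+\beta_2)(w^2)-\|w\|^2\big]_+}{\mu(w^2)}$$
*is finite, so that $\lambda_c\in(0,\infty]$. Case (i) of Theorem 1 holds for $0<\lambda<\lambda_c$, and case (ii) holds for $\lambda>\lambda_c$.*

Related phenomena are known in finite dimension. Solutions of the Riccati equation minimize the rank in the associated matrix inequality [10]. Small regularizers can leave the solution of a convex program unchanged [11], and tightness of an SDP relaxation can persist under perturbation [12]. Here the tightness must hold uniformly while the size of the matrix and the number of active constraints both diverge. An exact penalty of another kind, applied to *violations* of the HJB inequality, is used in [13].

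## 4. Three Classes of Control Problems

### 4.1. Case 1: Finite-Horizon LQR

Let $\mathcal X=\mathbb R^d$, $\eta=0$ and $f=A_0x+B_0u$, and let $\ell$ and $M$ be non-negative quadratic forms in $x$. Assume that $\mu_0$ has a finite, positive definite second moment matrix. We take
$$k_0(z,z')=x^\top x'\,e^{-|t-t'|},$$
which gives the kernel of the experiment in [3]. Then $\mathcal G=\{a(t)^\top x:a\in H^1(0,T)^d\}$. With symmetric matrices $S(t)$ and $N(t)$, and any equivalent Hilbert norms, let
$$\mathcal V=\{x^\top S(t)x:S\in H^2,\ S(T)=0\},\qquad\mathcal R=\{x^\top N(t)x:N\in H^1\}.$$
The set $Z_n$ is a product of times and states. The times have fill distance $h$, meaning that $h$ is the largest distance from a point of $[0,T]$ to the nearest sampled time. The states form a fixed finite set on which no non-zero quadratic form vanishes.

### 4.2. Case 2: Nonlinear Problems with Stochastic Smoothing

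Let $\mathcal X=\mathbb T^d$ and $\eta>0$. The law $\mu_0$ is arbitrary and may be a single Dirac mass. Write $W^s:=H^s(0,T;L^2)\cap L^2(0,T;H^{2s})$. For an integer $s>(d+2)/4$, and any equivalent Hilbert norms, let
$$\mathcal G=\mathcal R=W^s,\qquad\mathcal V=\{v\in W^{s+1}:v(T,\cdot)=0\}.$$
The set $Z_n$ is arbitrary, with fill distance $h$ in $Z$.

### 4.3. Case 3: Deterministic Nonlinear Problems

Let $\mathcal X=\mathbb T^d$ and $\eta=0$, and let $\mu_0$ have full support. Solving a transport equation gains no derivative in $x$, so we can no longer expect $\gamma_n$ to stay bounded. We compensate with a kernel for which $\varepsilon_n$ decays quickly.

Set $t=\frac T2(1+\cos\vartheta)$. This identifies functions on $Z$ with functions on $\mathbb T^{d+1}$ that are even in $\vartheta$. Let $H^s_e$ be the Sobolev space of these functions, with norm $\|\cdot\|_s$ and kernel
$$\sum_{(j,\xi)\in\mathbb Z^{1+d}}\frac{\cos(j\vartheta)\cos(j\vartheta')\cos\big(\xi^\top(x-x')\big)}{(1+j^2+|\xi|^2)^{s}} .$$
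For an integer $s>s_0:=(d+1)/2$, let
$$\mathcal G=\mathcal R=H^s_e,\qquad\mathcal V=\{v\in H_e^{s+2}:v(T,\cdot)=0\}.$$
Distances are measured in $(\vartheta,x)\in[0,\pi]\times\mathbb T^d$. Let $h$ be the fill distance of $Z_n$, and let $q\in(0,1]$ be a lower bound on the distance between distinct samples.

**Theorem 3.** *The hypotheses of Theorem 2 hold in all three cases, and any sequence of samples with $h\to0$ is exhaustive. Fix $\lambda_\theta=\kappa\lambda$ and $0<\lambda<\lambda_c$.*

- *In Cases 1 and 2, the conclusions of Theorem 1(i) hold whenever $h$ is small enough, and $v_n\to v^*$ in $\mathcal V$ as $h\to0$.*
- *In Case 3, they hold whenever $h^{s-s_0}/q^2$ is small enough. Then*
$$\|v_n-v^*\|_\infty\le Ch^{2s-d-1},$$
*and from every initial point, the cost of the controller $\pi_{v_n}$ exceeds the optimal cost by at most $Ch^{4s-2d-4}$.*

For quasi-uniform samples, $q\asymp h\asymp n^{-1/(d+1)}$, and the condition of Case 3 holds for large $n$ as soon as $s>(d+5)/2$. The exponent $2s-d-1$ is twice that of the sampling inequality in $H^s$. This by-product comes from the superconvergence mechanism known in kernel interpolation [14].

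## 5. Explicit Examples

**Example 1: the trace removes the bias of the other penalty.** In Case 1, take $d=p=1$, $f=0$, $\ell=x^2$, $M=0$ and $\mu_0=\delta_1$. Equip $\mathcal V$ with the norm $\|S(t)x^2\|^2=\int_0^T\ddot S^2+\dot S(0)^2$. Then $v^*=(T-t)x^2$ and $\pi^*=0$. For $\rho=N(t)x^2$, we find $\mu(\rho)=\int_0^TN$, $\beta_1(\rho)=2N(0)$ and $\beta_2=0$.

The norm associated with the exponential kernel is
$$\|a\|^2=\frac12\Big(\int_0^T(a^2+\dot a^2)+a(0)^2+a(T)^2\Big), \tag{3}$$
and
$$Q(a(t)x)=\lambda\|a\|^2+\int_0^Ta^2-2\lambda_\theta\,a(0)^2 .$$
Let $\omega=\sqrt{1+2/\lambda}$. For a given $a(0)$, the sum of the first two terms is minimized by a multiple of $\omega\cosh\omega(T-t)+\sinh\omega(T-t)$. Hence $Q$ is positive definite if and only if
$$\lambda_\theta<\frac\lambda4\Big(1+\omega\,\frac{1+\omega\tanh\omega T}{\omega+\tanh\omega T}\Big),$$
and it takes negative values under the opposite strict inequality.

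The right-hand side is equivalent to $\lambda/2$ as $\lambda\to\infty$, so $\lambda_c$ is finite for $\kappa>1/2$. It is equivalent to $\sqrt{\lambda/8}$ as $\lambda\to0$. For $\lambda=0$, concentrating $a$ near $t=0$ makes $Q$ negative.

The LP method is thus biased for *every* $\lambda_\theta>0$, however many samples are used. For small $\lambda_\theta$, the bias disappears once $\lambda$ exceeds a value equivalent to $8\lambda_\theta^2$. This is one mechanism by which a positive $\lambda$ can improve on the LP, as observed numerically in [3].

**Example 2: the dependence of the kernel on $u$ matters.** Take $T=1$, $f=0$, $M=0$ and $L=u^2$ on $[-1,1]$. Use $V=-\delta(1-t)$ with penalty $\lambda_\theta\delta^2$, and the kernel $e^{-|u-u'|}$. The Hamiltonian is $u^2+\delta$, and $V^*$ corresponds to $\delta=0$. We impose the constraint at every $u$, which forces $\delta\ge0$.

For vector-valued $W$ we have $\big||W|'\big|\le|W'|$. By (3) on $[-1,1]$, the smallest trace representing $u^2+\delta$ is therefore
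$$\big\|\sqrt{u^2+\delta}\big\|^2=\tfrac73+2\delta-\sqrt\delta\arctan(1/\sqrt\delta).$$
Its slope at $\delta=0$ is $-\infty$, so $V^*$ is not optimal for any $\lambda>0$. The absence of bias in Theorem 2 does not extend to arbitrary Sobolev kernels in the control.

## Conclusion

With a kernel that is linear in the control, the kernel SoS program has two regimes. Below an explicit threshold, it returns exactly $p$ squares, is an exact convex reformulation of HJB collocation, and converges without any decay of the regularization. Above it, extra squares and a bias appear together. The threshold depends on $V^*$, but the rank of a computed solution can be checked directly.

Our results require a smooth value function, a quadratic cost and unconstrained controls, and they do not cover $\lambda=\lambda_c$. It remains open which kernels give the same behavior for general strongly convex costs.

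## Appendix A. Proof of Lemma 1

Write $\mathcal A=\sum_k a_k\otimes a_k$, with $a_k=c_k^\top u-w_k$ and $w_k\in\mathcal G$. By the choice of $U_0$, feasibility means that, for all $z\in Z_n$ and all $u\in\mathbb R^p$,
$$\sum_k\big(c_k^\top u-w_k(z)\big)^2=|u-\pi_v(z)|^2+r_v(z).$$
The quadratic terms give $\sum_kc_kc_k^\top=I_p$, so the matrix with rows $c_k^\top$ has orthonormal columns. An orthogonal recombination of the $a_k$ does not change $\mathcal A$. We may thus assume that $c_1,\dots,c_p$ is the canonical basis and that $c_k=0$ for $k>p$.

The linear terms then give $(w_1,\dots,w_p)=\pi_v$ on $Z_n$. The constant terms give $e_E=r_v$ on $Z_n$, with $E=\sum_{k>p}w_k\otimes w_k$. The converse is immediate. The two formulas follow from $\operatorname{rank}\mathcal A=\dim\operatorname{span}(a_k)$ and $\operatorname{Tr}\mathcal A=\sum_k\|a_k\|^2$. ∎

## Appendix B. Proofs of Theorems 1 and 2

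If $w_m\rightharpoonup w$ in $\mathcal G$, then $w_m^2$ is bounded in $\mathcal R$ and converges pointwise. Hence
$$w_m^2\rightharpoonup w^2\quad\text{in }\mathcal R. \tag{4}$$
Let $J$ be defined like $J_n$, with $P_n$ replaced by the identity. Then $J\le J_n$, and (A2) gives
$$J'(v^*)\varphi=-\alpha(\mathcal L\varphi),\qquad\big|J_n'(v^*)\varphi+\alpha(\mathcal L\varphi)\big|=2\lambda\big|\langle(I-P_n)\pi^*,D\varphi\rangle\big|\le C\varepsilon_n\|\varphi\|. \tag{5}$$

### Proof of Theorem 1(i)

**Step 1: coercivity.** There is $c_0>0$ such that $Q(w)\ge c_0\|w\|^2$. Otherwise, take unit vectors with $Q(w_m)\to0$ and $w_m\rightharpoonup w$. By (4), $\alpha(w^2)=-\lambda$. Thus $w\neq0$ and $Q(w)=\lambda(\|w\|^2-1)\le0$, a contradiction. Summing over a decomposition of $E\succeq0$, we obtain
$$\alpha(e_E)+\lambda\operatorname{Tr}E\ge c_0\operatorname{Tr}E. \tag{6}$$

**Step 2: the solution is close to $v^*$.** Let $(v,E)$ solve (2), and set $\varphi=v-v^*$ and $y=P_nD\varphi$. Since $y=D\varphi$ on $Z_n$, identity (1) shows that
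$$\rho:=\mathcal L\varphi-|y|^2-e_E$$
vanishes on $Z_n$. Therefore
$$|\alpha(\rho)|\le C\varepsilon_n\big(\|\varphi\|+\|y\|^2+\operatorname{Tr}E\big).$$
The pair $(v^*,0)$ is feasible and $J_n$ is quadratic. Using (5) and Step 1,
$$\begin{aligned}0&\le J_n(v)-\lambda\operatorname{Tr}E-J_n(v^*)\\
&=J_n'(v^*)\varphi-\lambda_\theta\|\varphi\|^2-\lambda\|y\|^2-\lambda\operatorname{Tr}E\\
&\le C\varepsilon_n\|\varphi\|-\alpha(\rho)-\lambda_\theta\|\varphi\|^2-\sum_{j=1}^pQ(y_j)-\big(\alpha(e_E)+\lambda\operatorname{Tr}E\big)\\
&\le C\varepsilon_n\|\varphi\|-\lambda_\theta\|\varphi\|^2-(c_0-C\varepsilon_n)\big(\|y\|^2+\operatorname{Tr}E\big).\end{aligned}$$
As $\gamma_n\ge1$, we have $\varepsilon_n\le c_1$. For $c_1$ small, the last term is non-positive, and
$$\|\varphi\|\le C\varepsilon_n. \tag{7}$$

**Step 3: the slack can be reduced.** Let $Y$ be the space of restrictions to $Z_n$ of elements of $\mathcal R$, with the quotient norm. By definition of $\gamma_n$, the map $\delta\mapsto\mathcal L\delta|_{Z_n}$ has a linear right inverse $Y\to\mathcal V$ of norm at most $\gamma_n$, given by the least-norm solution.

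The differential of the residual at $v$ is
$$\mathcal L_v\delta=\mathcal L\delta-2(D\varphi)^\top D\delta .$$
By (7), $\|\mathcal L_v-\mathcal L\|\le C\varepsilon_n$. For $c_1$ small, a Neumann series gives a right inverse $\Gamma$ of $\delta\mapsto\mathcal L_v\delta|_{Z_n}$, with $\|\Gamma\|\le2\gamma_n$.

The smooth map $\zeta\mapsto r_{v+\Gamma\zeta}|_{Z_n}$ from $Y$ to $Y$ has the identity as its differential at $0$. The inverse function theorem gives a $C^1$ curve $(v_\tau)$ with $v_0=v$ and
$$r_{v_\tau}=(1-\tau)e_E\quad\text{on }Z_n .$$
Its derivative at $\tau=0$ is $\delta=-\Gamma(e_E|_{Z_n})$, so $\|\delta\|\le C\gamma_n\operatorname{Tr}E$. The pair $(v_\tau,(1-\tau)E)$ is feasible for small $\tau\geq0$. Optimality of $(v,E)$ implies
$$J_n'(v)\delta+\lambda\operatorname{Tr}E\le0. \tag{8}$$

**Step 4: the slack is zero.** The second derivative of $J_n$ is bounded independently of the samples. By (5) and (7),
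$$J_n'(v)\delta\ge-\alpha(\mathcal L\delta)-C\varepsilon_n\|\delta\| .$$
The function $\rho':=\mathcal L_v\delta+e_E$ vanishes on $Z_n$ and has norm at most $C(\|\delta\|+\operatorname{Tr}E)$. Using (7) again,
$$-\alpha(\mathcal L\delta)=\alpha(e_E)-\alpha(\rho')-2\alpha\big((D\varphi)^\top D\delta\big)\ge\alpha(e_E)-C\varepsilon_n\big(\|\delta\|+\operatorname{Tr}E\big).$$
Combining these bounds with (6) and (8) gives
$$(c_0-C\gamma_n\varepsilon_n)\operatorname{Tr}E\le0 .$$
For $c_1$ small, this forces $E=0$.

By Lemma 1, the rank is $p$ and $r_v=0$ on $Z_n$. The operator is unique, since it is determined by $w=P_n\pi_v$. Finally, (COL) is the restriction of (2) to $E=0$, so $v$ is its unique maximizer. ∎

### Proof of Theorem 1(ii)

We first build one competitor that beats $v^*$ on every sample set. By (A3) and continuity of $Q$, choose $w$ with $Q(w)<0$ and $w^2=\mathcal L\varphi_1$ for some $\varphi_1\in\mathcal V$. Applying (A3) to each component and summing, choose $K$ such that
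$$\Sigma:=K\mathcal L\varphi_0-2|D\varphi_1|^2-2|D\varphi_0|^2$$
is a finite sum of squares. For $v_\tau=v^*+\tau\varphi_1+\tau^2K\varphi_0$, identity (1) gives, on all of $Z$,
$$r_{v_\tau}=\tau w^2+\tau^2\Big(\Sigma+2(1-\tau^2K^2)|D\varphi_0|^2+|D\varphi_1-\tau KD\varphi_0|^2\Big).$$
For $0<\tau\le1/K$, this equals $e_{E_\tau}$ for some $E_\tau\succeq0$ with $\operatorname{Tr}E_\tau=\tau\|w\|^2+O(\tau^2)$. By (5),
$$J(v_\tau)-\lambda\operatorname{Tr}E_\tau=J(v^*)-\tau Q(w)+O(\tau^2).$$
Fix $\tau$ small. Since $J_n\ge J$, there is $c_2>0$ such that, for every sample set,
$$J_n(v_n)\ge J(v^*)+c_2. \tag{9}$$
In particular, $(v_n)$ is bounded in $\mathcal V$.

Suppose that a subsequence converges pointwise, hence weakly, to $v^*$. Then $\pi_{v_n}\rightharpoonup\pi^*$. Exhaustiveness gives $(I-P_n)\pi_{v_n}\rightharpoonup0$, so $P_n\pi_{v_n}\rightharpoonup\pi^*$. Weak lower semicontinuity of the norms yields $\limsup J_n(v_n)\le J(v^*)$, which contradicts (9).

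Suppose now that the rank is $p$ along a subsequence, and extract a weak limit $v$. By (1), $r_{v_n}\to r_v$ pointwise. The residuals $r_{v_n}$ are bounded in $\mathcal R$ and vanish on $Z_n$, so $r_v=0$. Then $v=v^*$ by (A3), which has just been excluded. ∎

### Proof of Theorem 2

Let $\beta=\kappa\beta_1+\beta_2$. If the supremum were infinite, there would be unit vectors with
$$\beta(w_m^2)\ge1+m\,\mu(w_m^2).$$
The left-hand side is bounded, so $\mu(w_m^2)\to0$. Pass to a subsequence with $w_m\rightharpoonup w$. By (4), $\mu(w^2)=0$, hence $w=0$ and $\beta(w_m^2)\to0$, a contradiction.

Both remaining claims follow from
$$Q(w)/\lambda=\|w\|^2-\beta(w^2)+\mu(w^2)/\lambda .\qquad∎$$

## Appendix C. Proof of Theorem 3

If $\mathcal L:\mathcal V\to\mathcal R$ is an isomorphism, then (A2) and the first item of (A3) hold, and $\gamma_n\le\max(1,\|\mathcal L^{-1}\|)$. Theorem 1(i) then applies eventually along every exhaustive sequence. We use this in the first two cases.

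### Case 1

Assumption (A1) holds because $H^1(0,T)$ is an algebra. Writing $b=F(t)x$, the operator $\mathcal L$ is $S\mapsto\dot S+F^\top S+SF$. It is an isomorphism by the theory of linear differential equations.

Take $\varphi_0=\mathcal L^{-1}(|x|^2)$. For $K>\sup|a|^2$,
$$K|x|^2-(a^\top x)^2=\big|(KI-aa^\top)^{1/2}x\big|^2,$$
and the matrix square root has entries in $H^1$. Uniqueness for the Riccati equation completes (A3).

The optimal flow is linear and invertible, so the second moment matrix of the state stays positive definite. Hence $\mu(w^2)>0$ for $w\neq0$. Finally, a function of $\mathcal G$ or $\mathcal R$ that vanishes on $Z_n$ vanishes identically in $x$ at the sampled times. Bounded sets of $H^1$ are equicontinuous, so $h\to0$ implies exhaustiveness.

### Case 2

We use standard properties of the spaces $W^s$ [15]. After extension to a periodic function of time, the norm is given by the Fourier weight $(1+|j|+|\xi|^2)^s$. This weight is subadditive up to a constant, and its inverse is square-summable because $2s>1+d/2$. So $W^s$ is a Banach algebra whose bounded sets are equicontinuous. This gives exhaustiveness. It also gives (A1), since $\partial_t$, $\nabla$ and $\Delta$ map $W^{s+1}$ to $W^s$.

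When $b=0$, each spatial Fourier mode of $\mathcal L\varphi=\rho$ solves $\dot\varphi_\xi-\eta|\xi|^2\varphi_\xi=\rho_\xi$ with $\varphi_\xi(T)=0$. Hence
$$(1+|\xi|^2)\|\varphi_\xi\|_{L^2}\le C\|\rho_\xi\|_{L^2},$$
and the equation bounds the time derivatives inductively. Thus $\partial_t+\eta\Delta$ is an isomorphism from $\mathcal V$ to $W^s$. The term $b^\top\nabla$ is a compact perturbation, and $\mathcal L$ is injective by the maximum principle. So $\mathcal L$ is an isomorphism.

Take $\varphi_0=t-T$, so that $\mathcal L\varphi_0=1$. For $K$ large, the binomial series gives a square root of $K-w^2$ in the algebra. If $r_{v^*+\varphi}=0$, then (1) reads
$$\partial_t\varphi+\eta\Delta\varphi+\big(b+\tfrac12BD\varphi\big)^\top\nabla\varphi=0,\qquad\varphi(T,\cdot)=0,$$
and $\varphi=0$ by the maximum principle. This proves (A3). By Girsanov's theorem, the law of the optimal state has full support at every positive time, so $\mu(w^2)>0$ for $w\ne0$.

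### Case 3

Functions that are smooth on $Z$ are smooth in $(\vartheta,x)$. They are dense in every $H_e^k$, since $\cos(j\vartheta)$ is a polynomial in $t$. Let $\Pi_N$ be the projection onto frequencies of modulus at most $N$.

**(a) Assumption (A1).** The space $H^s_e$ is an algebra, so it suffices to bound $\partial_t:H_e^{s+2}\to H_e^s$. Let $a_{j,\xi}$, for $j\geq0$, be the coefficients of $\varphi$ in the basis $\cos(j\vartheta)e^{\mathrm i\xi^\top x}$. By the differentiation formula for Chebyshev polynomials, those of $\partial_t\varphi$ satisfy
$$|a'_{i,\xi}|\le\frac4T\sum_{j>i}j\,|a_{j,\xi}| .$$
The Sobolev weight increases with $j$. The bound therefore follows from Hardy's inequality $\sum_{i\ge0}(\sum_{j>i}m_j)^2\le4\sum_jj^2m_j^2$, applied to $m_j=j(1+j^2+|\xi|^2)^{s/2}|a_{j,\xi}|$.

**(b) The transport equation.** Let $X^{t,x}_\tau$ be the flow of $b$, and define
$$\mathcal S\rho(t,x):=\int_t^T\rho(\tau,X_\tau^{t,x})\,\mathrm d\tau .$$
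By (a), $\mathcal V\subset C^1(Z)$. For $\varphi\in\mathcal V$ we thus have $\varphi=-\mathcal S\mathcal L\varphi$, and
$$\|\varphi\|_\infty\le T\|\mathcal L\varphi\|_\infty. \tag{10}$$

We claim that $\mathcal S$ is bounded on $H^k_e$ for every integer $k\geq0$. For smooth $\rho$, the function $\varphi=\mathcal S\rho$ is smooth. Since the flow consists of smooth diffeomorphisms,
$$\sup_t\|\varphi(t,\cdot)\|_{H^k(\mathbb T^d)}\le C\int_0^T\|\rho(t,\cdot)\|_{H^k(\mathbb T^d)}\,\mathrm dt\le C\|\rho\|_k .$$
The identity $\partial_\vartheta\varphi=\frac T2\sin\vartheta\,(b^\top\nabla\varphi+\rho)$ exchanges one derivative in $\vartheta$ for one in $x$. Induction on the number of derivatives in $\vartheta$ gives $\|\varphi\|_k\le C\|\rho\|_k$, and the claim follows by density. In particular, $-\mathcal S:H_e^{s+2}\to\mathcal V$ is a bounded right inverse of $\mathcal L$.

**(c) Assumptions (A2) and (A3).** Since $v^*$ and $\pi^*$ are smooth, integration by parts on $\mathbb T^{d+1}$ bounds the three functionals of (A2) by $C\|\varphi\|_\infty$. By (10) and the density of $\mathcal L\mathcal V$ in $C(Z)$, they define finite signed measures $\mu,\beta_1,\beta_2$. This proves (A2).

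The first item of (A3) follows from (b). The other two are proved as in Case 2, with $\eta=0$. The measure $\mu$ has full support, because $\mu_0$ does and the flow is invertible.

**(d) The bound on $\varepsilon_n$.** We recall the norming-set proof of the sampling inequality [16]. By Cauchy-Schwarz, $\|\rho-\Pi_N\rho\|_\infty\le CN^{s_0-s}\|\rho\|_s$. If $Nh$ is a small enough constant, Bernstein's inequality gives $\|\Pi_N\rho\|_\infty\le2\max_{Z_n}|\Pi_N\rho|$. Consequently,
$$\rho=0\text{ on }Z_n\quad\Longrightarrow\quad\|\rho\|_\infty\le Ch^{s-s_0}\|\rho\|_s. \tag{11}$$
This proves exhaustiveness. It also bounds the first term of $\varepsilon_n$, since $\alpha$ is a finite measure.

For the second term, let $y=(I-P_n)\pi^*$, which vanishes on $Z_n$. Integrating by parts,
$$\|y\|_s^2=\langle\pi^*,y\rangle_s\le C\|y\|_\infty\le Ch^{s-s_0}\|y\|_s .$$
Hence $\varepsilon_n\le Ch^{s-s_0}$.

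**(e) The bound on $\gamma_n$.** For each sample $z_i$, take a rescaled non-negative bump of radius $q/3$ centered at $z_i$. Add its mirror image under $\vartheta\mapsto-\vartheta$, and normalize the sum to equal $1$ at $z_i$. The resulting even functions $\chi_i$ have disjoint supports, and
$$\|\chi_i\|_{s+2}^2\le Cq^{d+1-2(s+2)} .$$
Given $\rho\in H^s_e$, let $\rho_1=\rho-\Pi_{1/q}\rho$ and
$$\tilde\rho:=\Pi_{1/q}\rho+\sum_i\rho_1(z_i)\chi_i .$$
Then $\tilde\rho=\rho$ on $Z_n$. The Sobolev inequality, rescaled to the disjoint balls of radius $q/3$ around the samples, gives
$$q^{d+1}\sum_i\rho_1(z_i)^2\le C\sum_{k=0}^sq^{2k}\|\rho_1\|_k^2\le Cq^{2s}\|\rho\|_s^2 .$$
Therefore $\|\tilde\rho\|_{s+2}\le Cq^{-2}\|\rho\|_s$. Taking $\delta=-\mathcal S\tilde\rho$ shows that $\gamma_n\le Cq^{-2}$. Together with (d), Theorem 1(i) applies when $h^{s-s_0}/q^2$ is small.

**(f) The rates.** Let $\varphi=v_n-v^*$, so that $\|\varphi\|_{s+2}\le Ch^{s-s_0}$. By (1), $\|r_{v_n}\|_s\le Ch^{s-s_0}$. Because the rank is $p$, this residual vanishes on $Z_n$, and (11) gives $\|r_{v_n}\|_\infty\le Ch^{2(s-s_0)}$. By (1) and (10),
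$$\|\varphi\|_\infty\le T\big(\|r_{v_n}\|_\infty+\|D\varphi\|_\infty^2\big)\le Ch^{2s-d-1}.$$
Splitting $\varphi$ at frequency $1/h$ and applying Bernstein's inequality to the low frequencies,
$$\|\nabla\varphi\|_\infty\le C\big(h^{-1}\|\varphi\|_\infty+h^{s+1-s_0}\|\varphi\|_{s+2}\big)\le Ch^{2s-d-2}.$$
The controller $\pi_{v_n}$ is Lipschitz in $x$. Along its closed-loop trajectory, the excess cost equals
$$\int_0^TH_{v^*}\big(z(t),\pi_{v_n}(z(t))\big)\,\mathrm dt=\int_0^T|D\varphi(z(t))|^2\,\mathrm dt\le Ch^{4s-2d-4}.\qquad∎$$
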